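\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal Convex Surrogate Losses for Conditional Difference Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goh and Rudin bounded the error of predicting the sign of a treatment effect by a convex function of a single model, which can be estimated without counterfactuals. Their bound can be vacuous even when a perfect predictor exists. For the same model and decision thresholds, we give convex losses whose minimized bound is within a factor $4+2\sqrt2$ of the best bound obtainable from the observable distributions. This constant is optimal, and no single-model convex bound of their minimax form has a finite factor. We also find the optimal factors for general decision rules. With one model they are $(5+\sqrt{17})/2$ for deterministic rules and $3$ for randomized rules; with two or more they are $2$ and $1$. For outcomes with $K$ ordered levels there is a sharp threshold at $4/3$. Every smaller factor requires at least $K-1$ models, and $K+1$ suffice, whereas $O(\log^3K)$ models achieve $4/3$. Any constant factor requires $\Omega(\log^2K)$ models.
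\end{abstract}

\section{Introduction}

A physician choosing a therapy would like to know whether it will help a given patient, harm her, or make no difference. This is a classification problem whose label is never seen, since each unit reveals only one potential outcome. One way around the difficulty is to bound the classification error by treatment and control losses that can each be estimated, and then minimize the bound.

Goh and Rudin \cite{GR} took this approach for binary outcomes. They learn one real function $h$, whose thresholds at $\pm1$ separate negative, neutral and positive predictions. Their main theorem bounds a conditional-difference loss by the maximum of a treatment risk and a reweighted control risk. It does not say how loose the bound can be. If the outcome occurs in $2\%$ of treated units and $3\%$ of control units, their bound is at least $0.99$ for every $h$ and every convex loss they allow. Yet predicting ``neutral'' is wrong at most $5\%$ of the time.

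This work determines how tight such convex bounds can be made. We compare the minimized bound with the minimax error over all joint laws of the potential outcomes that agree with the observable distributions. No valid bound can be smaller than that error.

Much is now known about what the observable distributions imply. Sharp bounds are available for the fraction harmed \cite{Kallus22}, for the fraction helped and the net benefit with ordinal outcomes \cite{LDD,LZD}, and for the mass function of the individual effect \cite{ZR}. Minimax policies can be learned by estimating such bounds and inserting them into an objective or a surrogate \cite{PZ,BIJ,Hruza,ZLH}. Kallus \cite{Kallus19} obtained surrogates that need no outcome model, assuming that the treatment harms nobody. Our results differ from these in three ways.

1) We keep the format of \cite{GR}: one function, convex losses, no outcome model and no monotonicity. Within it we reduce the worst-case factor from infinity to the optimal value $4+2\sqrt2$. In the example above, the new bound is below $0.11$.

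2) For binary outcomes we find the optimal factor for every number of learned functions, with and without randomized predictions.

3) For $K$ ordered outcomes, we show that the number of functions needed drops from about $K$ to a power of $\log K$ exactly at the factor $4/3$.

The closest later work is that of Ji, Lei and Spector \cite{JLS}, who use transport duality to turn pairs of functions of the observed outcomes into valid and asymptotically sharp bounds. The certificates in our proofs are such dual pairs. Our surrogates with factor $1$ follow directly from this duality, and are close relatives of the adversarial loss of Fathony et al.\ \cite{Fathony}. Our contribution concerns what happens when there are too few functions to represent the dual variables.

Another related line studies the dimension of convex surrogates for fully observed labels \cite{RA,FFW}, including savings from abstention or from weakened consistency \cite{RTA,Nueve}. It asks whether the minimizer of a surrogate gives the best decision. We ask whether its value is a good bound, when half of each label is missing. Our polylogarithmic bounds also use known arguments for the approximate rank of the triangular matrix \cite{ALSV}.

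\section{Problem Setting}

Each unit has covariates $X$ and potential outcomes $Y^T,Y^C$. The outcomes lie in $\{-1,1\}$, or in $[K]=\{1,\dots,K\}$ in Section~\ref{sec:ordinal}. Treatment assignment is unconfounded, so the laws $P_x$ of $Y^T$ and $Q_x$ of $Y^C$ given $X=x$ are observable. Their coupling is unknown. The target population has covariate law $\mu_{X|T}$, and we assume that the ratio $w=d\mu_{X|T}/d\mu_{X|C}$ exists and is known. We write $\E_T$ and $\E_C$ for expectations in the two groups.

We call a pair $(y,y')$ of treatment and control outcomes a \emph{cell}. Its label is $\sigma(y,y')=\operatorname{sign}(y-y')$. A prediction is a probability vector $r=(r_{-1},r_0,r_1)$, with loss $1-r_{\sigma(y,y')}$. It is deterministic if it is a point mass. Define
\[
\rho(P,Q)=\min_r\max_{\pi}\E_\pi\big[1-r_{\sigma(Y^T,Y^C)}\big],\qquad R^*=\E_T\,\rho(P_X,Q_X),
\]
where $\pi$ ranges over couplings of $P$ and $Q$. Both the prediction and the coupling may depend on $x$, so $R^*$ is the minimax misclassification rate.

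\begin{definition}
A \emph{surrogate with $d$ scores} consists of a convex set $U\subseteq\R^d$, convex functions $l^T(\cdot,y),l^C(\cdot,y'):U\to\R$, and a measurable \emph{link} $u\mapsto r(u)$, such that
\[
S(u;y,y'):=l^T(u,y)+l^C(u,y')\ \ge\ 1-r_{\sigma(y,y')}(u)
\]
for all $u\in U$ and all cells.
\end{definition}

For a model $h$ with values in $U$, let $L(h)$ be the largest misclassification rate of $r(h(X))$ over all couplings. Whenever the losses are integrable,
\begin{equation}\label{eq:valid}
R^*\le L(h)\le R(h):=\E_T\,l^T(h(X),Y^T)+\E_C\big[w(X)\,l^C(h(X),Y^C)\big].
\end{equation}

\begin{definition}
A surrogate is \emph{$\beta$-tight}, or has factor $\beta$, if $\inf_hR(h)\le\beta R^*$ for every distribution of the data.
\end{definition}

The \emph{threshold link} on $U=\R$ predicts $1$ if $u\ge1$, predicts $-1$ if $u\le-1$, and predicts $0$ otherwise. This is the decision rule of \cite{GR}. The losses bounded there are more lenient than its misclassification loss. The loss $l_{0-1}$ equals $\one_{|h|\ge1}$, $\one_{h\le0}$ or $\one_{h\ge0}$ when the effect is neutral, positive or negative, respectively. The loss $l_1$ replaces the last two indicators by $\one_{h\le-1}$ and $\one_{h\ge1}$, so it vanishes at $h=0$. A bound on $L(h)$ is therefore also a bound on both of these losses.

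\section{An Optimal Surrogate Conditional-Difference Loss Function}

Theorems 1 and 2 of \cite{GR} state that if $l(z)\ge\one_{z\ge0}+\one_{z\ge1}$, then
\begin{equation}\label{eq:GR}
\E\,l_1\le\E\,l_{0-1}\le\max\Big(\E_T\,l(-h(X)Y^T),\ \E_C\big[w(X)\,l(h(X)Y^C)\big]\Big).
\end{equation}
We use a different loss for each group. Put $b=2\sqrt2-2$ and
\begin{align*}
l_T(z)&=2-\frac{z}{\sqrt2}+(4+3\sqrt2)(z-b)_++(-z-2)_+,\\
l_C(z)&=\Big(1+\frac1{\sqrt2}\Big)z .
\end{align*}

\begin{theorem}\label{thm:main}
Let the outcomes be binary.
\begin{enumerate}
\item[(a)] With the threshold link, every bounded $h$ and every coupling satisfy
\[
\E\,l_1\le\E\,l_{0-1}\le L(h)\le \E_T\,l_T(-h(X)Y^T)+\E_C\big[w(X)\,l_C(h(X)Y^C)\big].
\]
The infimum of the right-hand side over $h$ is at most $(4+2\sqrt2)R^*$.
\item[(b)] No surrogate with the threshold link has a factor below $4+2\sqrt2$.
\item[(c)] Suppose that convex losses of one score, with any link, satisfy
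\[
L(h)\le\max\Big(\E_T\,l^T(h(X),Y^T),\ \E_C\big[w(X)\,l^C(h(X),Y^C)\big]\Big)
\]
for all $h$ and all distributions. Then there is a distribution with $R^*=0$ for which this bound is at least $1/2$ for every $h$.
\end{enumerate}
\end{theorem}

The proof, in five steps, is in the appendix. Part (c) shows that no better choice of convex losses can repair the maximum in \eqref{eq:GR}. The sum in part (a) succeeds because the control loss can be negative and cancel the treatment loss. The two neutral cells $(1,1)$ and $(-1,-1)$ then have zero total loss at two different scores, $-b$ and $b$.

To compare the bounds, let $p$ and $q$ be the conditional probabilities of outcome $1$ under treatment and control. Take the coupling with $\Pr(Y^T=Y^C\mid X)=1-|p-q|$. A convex $l$ in \eqref{eq:GR} is nonnegative and has $l(z)+l(-z)\ge2$. The maximum is at least the average, so
\begin{equation}\label{eq:GRlower}
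\text{the right-hand side of \eqref{eq:GR}}\ \ge\ 1-\E_T|p-q|\ \ge\ R^*.
\end{equation}
The last inequality follows by predicting $1$ when $p\ge q$ and $-1$ otherwise. For $p=0.02$ and $q=0.03$, the middle term is $0.99$. Our bound at $h\equiv b$ is $(4-2\sqrt2)p+2\sqrt2\,q<0.11$.

The guarantee also applies if the potential outcomes are conditionally independent. Put $e_T=\min(p,1-p)$ and $e_C=\min(q,1-q)$. The conditional Bayes error is then at least $\max(e_T,e_C)$, as one sees by revealing either outcome to the predictor. Guessing both outcomes gives $\rho\le e_T+e_C$. Thus $R^*$ is at most twice the Bayes error.

We next allow any link and any number of scores.

\begin{theorem}\label{thm:binary}
For binary outcomes, the smallest factor of a surrogate is as follows, and each value is attained.
\begin{center}
\begin{tabular}{lcc}
\hline
 & deterministic link & randomized link\\
\hline
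one score & $(5+\sqrt{17})/2$ & $3$\\
two or more scores & $2$ & $1$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

The deterministic link that attains $(5+\sqrt{17})/2\approx4.56$ is not monotone. As the score increases, it predicts neutral, negative, neutral and positive. By \eqref{eq:GRlower}, the minimized bound with factor $1$ is never larger than any convex instance of \eqref{eq:GR}.

Our lower bounds lose no generality by treating sums. Suppose a bound of the form in Theorem~\ref{thm:main}(c) is valid, with any number of scores. Consider the points
\[
\big(l^T(u,y)-\ell,\ l^C(u,y')-\ell\big)\in\R^2,\qquad \ell=1-r_{\sigma(y,y')}(u).
\]
Every finite mixture of triples $(u,y,y')$ arises from some distribution and some $h$. Hence the convex hull of these points misses the open negative quadrant. A separating line gives $\lambda\in[0,1]$ with $\lambda l^T+(1-\lambda)l^C\ge\ell$ everywhere. This is a surrogate whose bound never exceeds the maximum.

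\section{Surrogate Losses for Ordinal Outcomes}\label{sec:ordinal}

Let the outcomes lie in $[K]$, with $K\ge2$. Write $d(K,\beta)$ for the least number of scores of a $\beta$-tight surrogate.

\begin{theorem}\label{thm:ordinal}
\leavevmode
\begin{enumerate}
\item[(a)] If $1\le\beta<4/3$, then $K-1\le d(K,\beta)\le K+1$.
\item[(b)] There is an absolute constant $C_0$ such that, for $\beta\ge4/3$ and $K\ge4$,
\[
\Big(\frac{\ln(K-1)-1}{4\pi\beta}\Big)^2-1\ \le\ d(K,\beta)\ \le\ C_0\log^3K .
\]
\item[(c)] With deterministic links the smallest factor is $2$. Each fixed factor above $2$ is attained with $O(\log^3K)$ scores.
\item[(d)] A $\beta$-tight surrogate with $d$ scores satisfies $(1+4\beta)^d\ge K-1$. If $K\ge5$, no surrogate with one score has a finite factor.
\end{enumerate}
\end{theorem}

The number $4/3$ has a simple source. A uniform guess has error $2/3$. If $P$ and $Q$ have disjoint supports, ties are impossible, and a coin flip between the other two labels has error $1/2$. A factor below $4/3$ forces the surrogate to recognize every such pair of supports, and the Borsuk--Ulam theorem shows that this takes $K-1$ scores. At the factor $4/3$ it is enough to represent intervals of outcomes approximately.

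\section{Conditional Difference SVM}

We return to the losses of Theorem~\ref{thm:main}. Let $\mathcal H$ be a separable reproducing kernel Hilbert space with kernel $k$. Given independent samples of sizes $n_T$ and $n_C$ from the two groups, let $\hat h$ minimize
\[
\hat R(h)=\frac1{n_T}\sum_{i\in T}l_T\big(-h(x_i)y_i^T\big)+\frac{1+1/\sqrt2}{n_C}\sum_{i\in C}w(x_i)h(x_i)y_i^C
\]
over $\|h\|_{\mathcal H}\le B$. A minimizer can be found in the span of the functions $k(x_i,\cdot)$. Since $l_T$ is the maximum of three affine functions, the version with a squared norm penalty is a single quadratic program. Only the treated units need slack variables, and the density ratio enters only through a linear term.

\section{Generalization Bound}

A standard Rademacher argument now compares the learned predictor with $R^*$.

\begin{theorem}\label{thm:gen}
Suppose that $k(x,x)\le1$ and $\E_Cw^2<\infty$. Then
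\[
\E\,L(\hat h)\le\inf_{\|h\|_{\mathcal H}\le B}R(h)+\Delta,\qquad
\Delta=\frac{16B}{\sqrt{n_T}}+2B\sqrt{\frac{\E_Cw^2}{n_C}} .
\]
If $\mathcal H$ is dense in $L_1(\mu_{X|T})$, and $B\to\infty$ with $\Delta\to0$, then $\limsup\E\,L(\hat h)\le(4+2\sqrt2)R^*$.
\end{theorem}

\section{Discussion}

For binary outcomes, one model with convex losses can certify an error within a constant factor of the best possible, provided that the treatment and control risks are added. We found the best constants. For five or more outcome levels one model is not enough, but polylogarithmically many are.

The one-score bounds apply to a stricter loss than \eqref{eq:GR}, and they need not be smaller than \eqref{eq:GR} on every distribution. Their advantage is a guarantee that holds on all distributions. We assumed a known density ratio and ran no experiments. We also leave a factor $\log K$ between the bounds in Theorem~\ref{thm:ordinal}(b), inherited from the rank estimates used in the proof.

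\appendix
\setcounter{secnumdepth}{0}
\section{Appendix}

A \emph{table} is a function on cells of the form $c(y,y')=f(y)+g(y')$. Its mean $\E_{P,Q}\,c$ is the same under all couplings of $P$ and $Q$. It is a \emph{certificate} if $c\ge1-r_\sigma$ on every cell for some prediction $r$. A surrogate thus assigns a certificate $S(u)$ to each score. If $A$ and $A'$ are nonempty intervals of outcomes and $\sigma$ is constant on $A\times A'$, then $\one_{y\notin A}+\one_{y'\notin A'}$ is a certificate. We call it a \emph{rectangle certificate}.

\begin{lemma}\label{lem:cert}
\leavevmode
\begin{enumerate}
\item[(a)] A table is a certificate if and only if it is nonnegative and satisfies
\begin{itemize}
\item[$(\star)$] its sum is at least $1$ over any two cells with distinct labels, and at least $2$ over any three cells with distinct labels.
\end{itemize}
The prediction can be taken deterministic if and only if all cells with entry below $1$ have the same label.
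\item[(b)] $\rho(P,Q)$ is the minimum of $\E_{P,Q}\,c$ over certificates.
\item[(c)] If $\rho(P,Q)<1/2$, a rectangle certificate attains this minimum.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $m_s$ be the least entry with label $s$. A suitable $r$ exists exactly when $\sum_s(1-m_s)_+\le1$. This says that $\sum_{s\in J}m_s\ge|J|-1$ for every set $J$ of labels. One may take $r_s=(1-m_s)_+$ and put any remaining mass on $0$. The deterministic case is immediate.

(b) For each fixed $r$, this is linear programming duality for the transportation problem.

(c) By the minimax theorem, $1-\rho=\min_\pi\max_s\pi(\sigma=s)$. If this exceeds $1/2$, the three disjoint open sets $\{\pi:\pi(\sigma=s)>1/2\}$ cover the set of couplings. That set is connected, so a single label $s$ is the most likely one under every coupling. Hence $\rho=\max_\pi\pi(\sigma\ne s)$. By the max-flow min-cut theorem, this equals the minimum of $P(A^c)+Q(A'^c)$ over sets with $A\times A'\subseteq\{\sigma=s\}$; compare \cite{LDD,ZR}. The minimizing sets are nonempty because $\rho<1$. Enlarging them to the intervals they span keeps the label constant.
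\end{proof}

By (b), $\rho$ is piecewise linear and continuous. A surrogate is $\beta$-tight exactly when $\inf_u\E_{P,Q}S(u)\le\beta\rho(P,Q)$ for all $P,Q$. For necessity, take $X$ constant. For sufficiency, compactness gives finitely many scores that achieve this up to any fixed additive error, and $h(x)$ can select among them. Separating the cases $\rho<1/2$ and $\rho\ge1/2$ gives a useful criterion.

\medskip\noindent\textbf{Tightness test.} A surrogate is $\beta$-tight if each rectangle certificate $c$ has a score $u$ with $S(u)\le\beta c$, and some score has $S(u)\le\beta/2$ on all cells.
\medskip

All lower bounds for surrogates start from the next lemma.

\begin{lemma}\label{lem:norm}
Let $S$ be $\beta$-tight and let $0<\eta<1/2$. Put $\tilde S=(S-\eta)/(1-2\eta)$ and $\tilde\beta=\beta/(1-2\eta)$.
\begin{enumerate}
\item[(a)] Each certificate $c$ has a score $u$ with $\tilde S(u)\le\tilde\beta c$.
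\item[(b)] Each table $\tilde S(u)$ satisfies $(\star)$, and its entries are at least $-\eta'$, where $\eta'=\eta/(1-2\eta)$.
\item[(c)] If the link is deterministic, then $\tilde S(u)\ge1$ on every cell misclassified at $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (b) and (c) follow from the corresponding inequalities for $S$. Suppose that (a) fails for $c$. The set of vectors that dominate $S(u)-\beta c-\eta$ for some $u$ is convex, and it misses the open negative orthant. Separation gives a probability distribution $\pi$ on cells with $\E_\pi S(u)\ge\beta\E_\pi c+\eta$ for all $u$. If $P,Q$ are its marginals, the right-hand side is at least $\beta\rho(P,Q)+\eta$. This contradicts tightness.
\end{proof}

In lower-bound proofs we work with $\tilde S$ and $\tilde\beta$, drop the tildes, and let $\eta\downarrow0$ at the end.

\section{Proof of Theorem \ref{thm:main}}

\subsection{1. The upper bound is valid}

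Here $S(u;y,y')=l_T(-uy)+l_C(uy')$, which is convex in $u$ and equals $S(-u;-y,-y')$. Since $(1+\sqrt2)b=2$,
\begin{align*}
S(u;1,-1)&=(2-u)_++(4+3\sqrt2)(-u-b)_+,\\
S(u;1,1)&=(1+\sqrt2)(u+b)_++(3+2\sqrt2)(-u-b)_++(u-2)_+.
\end{align*}
Both are nonnegative. The first is at least $1$ for $u\le1$. The second is at least $1$ for $|u|\ge1$, because $(3+2\sqrt2)(1-b)=1$. By symmetry, $S$ dominates the loss of the threshold link on all four cells. Now apply \eqref{eq:valid}.

\subsection{2. Its factor is $\beta=4+2\sqrt2$}

Substitution gives the following values.
\[
\begin{array}{c|cccc}
u&(1,-1)&(1,1)&(-1,-1)&(-1,1)\\\hline
2&0&\beta&\beta&2\beta\\
-b&2\sqrt2&0&4&4-2\sqrt2\\
0&2&2&2&2
\end{array}
\]
For binary outcomes a rectangle certificate is the Hamming distance from one cell. The first two rows, and their mirror images at $-2$ and $b$, are bounded by $\beta$ times these four certificates. The last row is below $\beta/2$. The tightness test proves (a).

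\subsection{3. Inequalities that every tight surrogate satisfies}

Take any $\beta$-tight surrogate for binary outcomes and apply Lemma~\ref{lem:norm}. Number the cells $1,\dots,4$. Let $F_i(u)$ be the entry of $S(u)$ at cell $i$, and let $u_i$ be a score for the rectangle certificate of that cell. Call two cells \emph{adjacent} if they differ in one coordinate, and \emph{opposite} if they differ in both. Adjacent cells have distinct labels, so
\begin{equation}\label{eq:adj}
F_i(u_i)\le0,\qquad 1\le F_j(u_i)\le\beta\quad\text{for $j$ adjacent to $i$}.
\end{equation}
The two pairs of opposite cells have equal sums in any table. If $i'$ is opposite to $i$ and $j,j'$ are the other cells, then
\begin{equation}\label{eq:opp}
F_{i'}(u_i)\ge F_j(u_i)+F_{j'}(u_i).
\end{equation}
In particular the four scores are distinct. If $v$ lies strictly between $u_i$ and $v'$, convexity gives
\begin{equation}\label{eq:ray}
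F_i(v')\ge F_i(v)\,\frac{|v'-u_i|}{|v-u_i|}.
\end{equation}

Suppose the link is deterministic. For adjacent $i,j$, put $\alpha=F_i(u_j)$ and $\alpha'=F_j(u_i)$. At the score $(\alpha u_i+\alpha'u_j)/(\alpha+\alpha')$, both $F_i$ and $F_j$ are at most $\alpha\alpha'/(\alpha+\alpha')$. One of the two cells is misclassified there, so
\begin{equation}\label{eq:det}
\frac1{F_i(u_j)}+\frac1{F_j(u_i)}\le1 .
\end{equation}
Set $\kappa=\beta/(\beta-1)$ for a deterministic link and $\kappa=1$ otherwise. By \eqref{eq:adj} and \eqref{eq:det}, $F_j(u_i)\ge\kappa$ for all adjacent $i,j$.

\subsection{4. The constant is optimal}

With one score, number the cells so that $u_1<u_2<u_3<u_4$, and put $g_i=u_{i+1}-u_i$. Suppose that cells $1$ and $4$ are opposite. After reflecting the line if necessary, $g_3\ge g_1$. Let $z=g_2/g_1$. By \eqref{eq:opp} and \eqref{eq:ray},
\[
F_2(u_3)\ge F_1(u_3)+F_4(u_3)\ge\kappa(1+z)+\kappa .
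\]
Cells $2$ and $4$ are adjacent, so
\begin{equation}\label{eq:outer}
\beta\ge F_2(u_4)\ge F_2(u_3)\Big(1+\frac{g_3}{g_2}\Big)\ge\kappa(2+z)\Big(1+\frac1z\Big)\ge\kappa(3+2\sqrt2).
\end{equation}
The threshold link classifies cell $i$ correctly at $u_i$, by Lemma~\ref{lem:norm}(c). Its outer cells are therefore $(-1,1)$ and $(1,-1)$, which are opposite. With $\kappa=\beta/(\beta-1)$, inequality \eqref{eq:outer} gives $\beta\ge4+2\sqrt2$. This proves (b).

\subsection{5. The maximum has no finite factor}

Consider the intervals $I_y=\{u:l^T(u,y)<1/2\}$ and $J_{y'}=\{u:l^C(u,y')<1/2\}$. If $X$ and both outcomes are constant, then $R^*=0$. So if (c) fails, each $I_y$ meets each $J_{y'}$. Validity for the same distributions shows that on $I_y\cap J_{y'}$ the link gives probability above $1/2$ to $\sigma(y,y')$. Adjacent cells have distinct labels, so no point lies in three of the four intervals.

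If $I_1$ meets $I_{-1}$, then $I_1,I_{-1},J_1$ meet pairwise and hence share a point. Otherwise one of them, say $I_{-1}$, lies to the left of the other. Pick a point in each of $I_{-1}\cap J_1$ and $I_{-1}\cap J_{-1}$. Both $J_1$ and $J_{-1}$ reach $I_1$, so both contain the larger of the two points. Either case is a contradiction. \qed

\section{Proof of Theorem \ref{thm:binary}}

\subsection{1. Two or more scores}

Every binary table has the form $\Phi-v_1(y-y')/2-v_2(y+y')/2$. By Lemma~\ref{lem:cert}(a), it is a certificate exactly when
\[
\Phi\ge\Phi(v):=\max\Big\{|v_1|,\ |v_2|,\ \frac{1+|v_1|+|v_2|}2,\ \frac{2+|v_2|}3\Big\}.
\]
The convex losses $l^T(v,y)=\Phi(v)-(v_1+v_2)y/2$ and $l^C(v,y')=(v_1-v_2)y'/2$ therefore have factor $1$, by Lemma~\ref{lem:cert}(b). No smaller factor is possible, by \eqref{eq:valid}.

If any surrogate is doubled, two cells with distinct labels cannot both have entries below $1$. It then admits a deterministic link, which gives the factor $2$. Conversely, \eqref{eq:adj} and \eqref{eq:det} give $\beta\ge2$ for deterministic links in any dimension.

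\subsection{2. Constructions with one score}

For $0<s<a$ and $\lambda>1$, let $U=[-a,a]$, $e=a-s$ and
\[
l^T(u,y)=a-uy,\qquad l^C(u,-1)=0,\qquad l^C(u,1)=\lambda(|u|-s)_+-e .
\]
Number the cells in the order $(-1,-1),(-1,1),(1,1),(1,-1)$. Then
\begin{gather*}
S(-a)=\big(0,\ (\lambda-1)e,\ 2a+(\lambda-1)e,\ 2a\big),\\
S(-s)=(e,\ 0,\ 2s,\ a+s),\qquad S(0)=(a,s,s,a).
\end{gather*}
Replacing $u$ by $-u$ reverses the order of the entries. The table $S(u)$ is affine between consecutive points of $-a,-s,s,a$, so it is nonnegative. It passes the tightness test with $\beta=2a$ whenever $(\lambda-1)e\le2a$.

First take $(a,s,\lambda)=(3/2,1/2,2)$. The tables $S(-a)=(0,1,4,3)$ and $S(-s)=(1,0,1,2)$ are certificates, as are their reversals. Certificates form a convex set, so this is a surrogate with factor $3$.

Next let $\beta=(5+\sqrt{17})/2$ and take $(a,s,\lambda)=(\beta/2,1,\beta)$. Since $\beta^2-5\beta+2=0$, we have $e=\beta/(\beta-1)$ and $(\lambda-1)e=2a$. The four entries are below $1$ exactly on $[-a,-e)$, $(-e,0)$, $(0,e)$ and $(e,a]$, respectively. These sets are disjoint, so there is a deterministic link.

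\subsection{3. Lower bounds with one score}

Use the notation of Steps 3 and 4 of the previous proof, with $u_1<\dots<u_4$. There are three cases.

If cell $1$ is opposite to cell $4$, then \eqref{eq:outer} gives $\beta\ge3+2\sqrt2$, which exceeds both claimed values.

If cell $1$ is opposite to cell $2$, then \eqref{eq:adj}--\eqref{eq:ray} give the contradiction
\[
F_1(u_2)>F_4(u_2)\ge F_4(u_3)>F_1(u_3)\ge F_1(u_2).
\]

If cell $1$ is opposite to cell $3$, then cells $1$ and $4$ are adjacent. The convex function $F_1+F_4$ is at most $\beta$ at $u_1$ and $u_4$, and hence between them. After reflection we may assume that $F_2(u_3)\ge F_3(u_2)$. By \eqref{eq:opp},
\[
\beta\ge F_1(u_3)+F_4(u_3)\ge F_2(u_3)+2F_4(u_3)\ge F_2(u_3)+2\kappa .
\]
This is always at least $3$. For a deterministic link, \eqref{eq:det} gives $F_2(u_3)\ge2$. Then $\beta\ge2+2\beta/(\beta-1)$, so $\beta\ge(5+\sqrt{17})/2$. \qed

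\section{Proof of Theorem \ref{thm:ordinal}}

\subsection{1. The factors $1$ and $2$ with $K+1$ scores}

Let $u=(g,r)$, where $g\in\R^K$ has $g(1)=0$ and $r$ is a prediction. These form a convex set of dimension $K+1$. Put
\[
l^C(u,y')=g(y'),\qquad l^T(u,y)=\max_{y'}\big(1-r_{\sigma(y,y')}-g(y')\big).
\]
This is a surrogate with link $r$, and every certificate dominates one of its tables. By Lemma~\ref{lem:cert}(b) it has factor $1$. Doubling it gives the factor $2$ with a deterministic link. Restricting to two outcome levels and using Theorem~\ref{thm:binary} shows that $2$ is optimal for such links.

\subsection{2. A factor below $4/3$ needs $K-1$ scores}

For each nonempty proper subset $A$ of $[K]$, the table $\frac12(1+\one_{y\notin A}+\one_{y'\in A})$ is a certificate for $r=(\frac12,0,\frac12)$. Let $u_A$ be its score from Lemma~\ref{lem:norm}. Define
\[
\Omega=\Big\{z\in\R^K:\sum_jz_j=0,\ \max z-\min z=1\Big\},\qquad
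G(z)=\int_{\min z}^{\max z}u_{\{j:\,z_j>t\}}\,dt .
\]
The set $\Omega$ is the unit sphere of a normed space of dimension $K-1$. Each $G(z)$ is a convex combination of the $u_A$. The map $G$, which is the Lov\'asz extension of $A\mapsto u_A$, is continuous: the level sets of $z$ and $z'$ differ only on a set of $t$ of measure at most $\|z-z'\|_1$.

The Borsuk--Ulam theorem states that a continuous map from an $n$-sphere to $\R^n$ takes equal values at some antipodal pair. So if $d\le K-2$, there is $z$ with $G(z)=G(-z)=:u$. Let $y$ and $y'$ index a largest and a smallest coordinate of $z$. Every set with positive weight in $G(z)$ contains $y$ and omits $y'$. By convexity, $S(u;y,y')\le\beta/2$. In the same way, $G(-z)$ gives $S(u;y',y)\le\beta/2$. Since $S(u)$ is a table,
\[
S(u;y,y)+S(u;y',y')=S(u;y,y')+S(u;y',y)\le\beta .
\]
We have found three cells with distinct labels and entries at most $\beta/2$. Condition $(\star)$ gives $\beta\ge4/3$. With Step 1, this proves (a).

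\subsection{3. The factor $4/3$ with $O(\log^3K)$ scores}

We first recall the usual low-rank approximation of intervals. Each $y\in[K]$ lies in $O(\log K)$ dyadic intervals, and each interval $A$ is a disjoint union of $O(\log K)$ of them. Hence $\one_{y\in A}=\langle a_y,b_A\rangle$ for incidence vectors with $\|a_y\|\|b_A\|=O(\log K)$.

By the Johnson--Lindenstrauss lemma \cite{JL}, any $N$ vectors have a linear image in dimension $O(\theta^{-2}\log N)$ that changes each inner product by at most $\theta$ times the product of the norms. Fix $0<\varepsilon\le1/4$ and take $\theta$ of order $\varepsilon/\log K$. Let $E\subseteq\R^K$ consist of the affine functions of the image of $a_y$. Then $\dim E=O(\varepsilon^{-2}\log^3K)$, and for each interval $A$ there is $f_A\in E$ with
\[
\one_{y\notin A}-\varepsilon\le f_A(y)\le\one_{y\notin A}\qquad\text{for all }y .
\]

Take $\varepsilon=1/16$. Let $U$ be the polyhedron of pairs $u=(f,g)\in E^2$ for which the table $f(y)+g(y')$ satisfies $(\star)$. Use the hinge losses
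\[
l^T(u,y)=(f(y))_+,\qquad l^C(u,y')=(g(y'))_+ .
\]
Each $S(u)$ is nonnegative and satisfies $(\star)$, so this is a surrogate.

For a rectangle certificate $c=\one_{y\notin A}+\one_{y'\notin A'}$, take $u=\frac43(f_A,f_{A'})$. The sums in $(\star)$ are at least $\frac43(1-4\varepsilon)=1$ and $\frac43(2-6\varepsilon)>2$. So $u\in U$, and $S(u)\le\frac43c$. The constant pair $(\frac13,\frac13)$ also lies in $U$ and has $S\equiv\frac23$. The tightness test gives the upper bound in (b).

For a deterministic link and $\beta>2$, take $\varepsilon=(1-2/\beta)/4$. Define $U$ by requiring the sum over any two cells with distinct labels to be at least $2$, and keep the hinge losses. Lemma~\ref{lem:cert}(a) provides a deterministic link. The scores $\beta(f_A,f_{A'})$ and $(\frac12,\frac12)$ lie in $U$ and pass the test. With Step 1, this proves (c).

\subsection{4. Separation of the threshold scores}

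Let $K\ge3$ and take any $\beta$-tight surrogate. For $t=1,\dots,K-1$, let $u_t$ be the score from Lemma~\ref{lem:norm} for $\one_{y\le t}+\one_{y'>t}$. Let $H$ be the convex hull of these scores. For $2\le s\le K-1$, put
\[
H_s^-=\operatorname{conv}\{u_t:t<s\},\qquad H_s^+=\operatorname{conv}\{u_t:t\ge s\}.
\]
By convexity, $S(\cdot\,;s,1)\le0$ on $H_s^-$, $S(\cdot\,;K,s)\le0$ on $H_s^+$, and $S\le2\beta$ on $H$. With $\delta=1/(4\beta)$, we claim that
\begin{equation}\label{eq:sep}
(H_s^-+\delta H)\cap(H_s^++\delta H)=\emptyset .
\end{equation}
If $v$ were a common point, then $u=v/(1+\delta)\in H$ would satisfy
\[
S(u;s,s)+S(u;K,1)=S(u;s,1)+S(u;K,s)\le\frac{4\beta\delta}{1+\delta}<1,
\]
contrary to $(\star)$.

\subsection{5. Two lower bounds on the number of scores}

The first is the volume argument of Danzer and Gr\"unbaum \cite{DG}. By \eqref{eq:sep}, the $K-1$ sets $u_t+\delta H$ are disjoint. They lie in $(1+\delta)H$, so comparing volumes in its affine hull gives $K-1\le(1+1/\delta)^d$. This is the first claim of (d), which is trivial for $K=2$.

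For the second, strictly separate the compact convex sets in \eqref{eq:sep}. This gives a linear function $\phi$ with
\[
\min_{H_s^+}\phi-\max_{H_s^-}\phi>\delta\big(\max_H\phi-\min_H\phi\big).
\]
After scaling and translating, we obtain an affine $\psi_s$ with $|\psi_s|\le1$ on $H$, $\psi_s\ge\delta/2$ on $H_s^+$, and $\psi_s\le-\delta/2$ on $H_s^-$.

Let $n=K-2$. The $n\times n$ matrix $M_{st}=\psi_s(u_t)$, for $2\le s,t\le K-1$, has rank at most $d+1$ and Frobenius norm at most $n$. Its trace norm is therefore at most $n\sqrt{d+1}$. Hilbert's inequality \cite{HLP} states that the matrix $W_{st}=1/(t-s)$, with zero diagonal, has operator norm at most $\pi$. Hence
\[
\pi n\sqrt{d+1}\ \ge\ \sum_{s\ne t}W_{st}M_{st}\ \ge\ \delta\sum_{j=1}^n\frac{n-j}{j}\ \ge\ \delta n\big(\ln(K-1)-1\big).
\]
This is the lower bound in (b).

\subsection{6. One score fails for $K\ge5$}

Let $d=1$. By \eqref{eq:sep} with $s=2,3,4$, the scores $u_1,\dots,u_4$ are in monotone order, say increasing. Each gap between them is at least $\delta$ times the length of $H$. Write
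\[
D=S(\cdot\,;3,3),\quad F=S(\cdot\,;3,1),\quad F'=S(\cdot\,;K,3),\quad Z=S(\cdot\,;K,1),
\]
so that $D+Z=F+F'$. On $H$ we have $Z\le0$, and hence $D\ge1$ by $(\star)$.

At $u_3$ and $u_4$, both $F'$ and $Z$ lie in $[-\eta',0]$, so $|D-F|\le\eta'$. Since $F(u_2)\le0$, convexity gives $F(u_4)\ge(1+\delta)F(u_3)$ for small $\eta$. Therefore
\[
D(u_4)-D(u_3)\ge\delta(1-\eta')-2\eta'>0
\]
once $\eta$ is small enough. Exchanging the roles of $F$ and $F'$ gives $D(u_1)>D(u_2)$.

The convex function $D$ is thus no smaller outside $[u_1,u_4]$ than at the nearer endpoint, so $D\ge1$ on all of $U$. But Lemma~\ref{lem:norm}(a), applied to $\one_{y\ne3}+\one_{y'\ne3}$, gives a score with $D\le0$. This contradiction completes (d). \qed

\section{Proof of Generalization Bound}

The loss $l_T$ is $8$-Lipschitz. The ball of radius $B$ in $\mathcal H$ has Rademacher complexity at most $B/\sqrt{n_T}$. Symmetrization costs a factor $2$, and contraction costs the Lipschitz constant \cite{LT}. So the treatment term contributes at most $16B/\sqrt{n_T}$ to $\E\sup_h(R(h)-\hat R(h))$.

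The control term of $\hat R(h)$ is $(1+1/\sqrt2)\langle h,\bar V\rangle$, where $\bar V$ is the sample mean of $V=w(X)Y^Ck(X,\cdot)$. Since $\E\|\bar V-\E V\|^2\le\E_Cw^2/n_C$, it contributes at most $2B\sqrt{\E_Cw^2/n_C}$. For any fixed $h$ in the ball,
\[
\E\,L(\hat h)\le\E\,R(\hat h)\le\E\,\hat R(\hat h)+\Delta\le R(h)+\Delta .
\]
Finally, $R$ is $10$-Lipschitz on $L_1(\mu_{X|T})$. The limit statement follows from density and Theorem~\ref{thm:main}(a). \qed

\end{document}
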